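# Weighted Betting for Misspecified Regression: The Computational Price of Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a polynomial-time learner can estimate a conditional mean in $L_1(P_X)$ with a misspecified, $[0,1]$-valued linear or generalized linear class in dimension $d$. Let $\epsilon$ be the smallest $L_1$ error in the class and $\sigma^2$ the average conditional variance. Li, Han and Jun (2026) show that sign-betting regression has error $3\epsilon+\tilde O(\sqrt{d/n})$ at every noise level, but give no efficient implementation for these classes. We show that for efficient learners the noise enters the approximation term. We give a polynomial-time learner with error
$$O\big(\epsilon+\min\{\sigma,\ \sigma^{1/3}\epsilon^{1/2}\}\big)+\tilde O\big(\sqrt{d/n}\big)$$
under every distribution, without knowledge of $\epsilon$ or $\sigma$. We then prove a matching lower bound for learners with subquadratic sample size, proper or improper. It is tight up to a constant in the high-noise regime and up to a logarithm elsewhere. It holds unconditionally for statistical query learners, and for all polynomial-time learners under a planted constraint satisfaction hypothesis.

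## 1 Introduction

Let $Y\in[0,1]$ be a response with conditional mean $\eta(x)=\mathbb E[Y\mid X=x]$. The error $\epsilon_1(f)=\mathbb E|f(X)-\eta(X)|$ bounds the cost of acting on a predictor $f$, for instance in plug-in classification and Best-of-$N$ selection. Given a class $\mathcal F$ that need not contain $\eta$, write
$$\epsilon:=\min_{f\in\mathcal F}\epsilon_1(f),\qquad \sigma^2:=\mathbb E\operatorname{Var}(Y\mid X).$$

**Efficient regression under misspecification.** Li, Han and Jun (2026) analyze the min–max estimator of Baraud and Maillard (2025) under the name sign-betting regression (SBR). Its error is at most $3\epsilon$ plus a vanishing estimation term, and the factor 3 is optimal for proper learning. Their examples include linear and logistic classes, with estimation term $\tilde O(\sqrt{d/n})$. For these classes, however, even evaluating the SBR objective is a maximization over halfspaces. We therefore ask:

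> *What is the smallest approximation term that a polynomial-time learner can guarantee, for every distribution, with a sample size nearly linear in $d$? How does it depend on the noise?*

**What standard objectives give.** Least squares has approximation term $\sqrt\epsilon$ even without noise. Least absolute deviations has approximation term $\epsilon+\sigma$, so it is inconsistent even without misspecification. The better of the two gives $\epsilon+\min\{\sigma,\sqrt\epsilon\}$. This is the best efficient guarantee we know of that is free of the distribution and the dimension, and tuning the Huber loss does not improve it.

**Weighted-betting regression.** Robust losses shrink large residuals, which biases the fit when the noise is skewed. Our estimator shrinks the *stake* placed on a residual, by a weight that depends only on the covariate. The weight is learned on separate data, so that large residuals cannot concentrate along any direction of the class.

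**Our results.** Define
$$\mathcal R(\epsilon,\sigma):=\epsilon+\min\{\sigma,\ \sigma^{1/3}\epsilon^{1/2}\}.$$
Our first main result (Theorem 3) is a proper polynomial-time learner with error $O(\mathcal R)+\tilde O(\sqrt{d/n})$. It needs no assumption on the covariates or on the shape of the noise. Our second (Theorem 4) shows that $\mathcal R$ is optimal for efficient learners with $d^{2-\Omega(1)}$ samples, in the models stated there.

| Noise level | SBR (inefficient) | Squared or absolute loss | This paper |
|---|---|---|---|
| $\sigma\le\epsilon$ | $\epsilon$ | $\epsilon$ | $\epsilon$ |
| $\epsilon\le\sigma\le\epsilon^{3/4}$ | $\epsilon$ | $\sigma$ | $\sigma$ |
| $\epsilon^{3/4}\le\sigma\le\epsilon^{1/2}$ | $\epsilon$ | $\sigma$ | $\sigma^{1/3}\epsilon^{1/2}$ |
| $\epsilon^{1/2}\le\sigma$ | $\epsilon$ | $\epsilon^{1/2}$ | $\sigma^{1/3}\epsilon^{1/2}$ |

The lower bound matches the last column up to a constant when $\sigma\ge\epsilon^{3/4}\log^{3/2}(1/\epsilon)$, and up to a factor $\log(\sigma/\epsilon)$ for the remaining $\sigma\gg\epsilon$.

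**Paper organization.** Section 2 fixes the setting and Section 3 treats standard losses. Section 4 gives the algorithm and Section 5 the lower bound. Appendix A covers related work, and Appendices B–D contain the remaining proofs.

## 2 Problem setting and learning objective

**Setting and notation.** We observe $n$ i.i.d. draws from a distribution $P$ on $\mathcal X\times[0,1]$. We write $Ph$ for the expectation of $h$, and $\xi=Y-\eta(X)$. For a positive semidefinite matrix $H$, let $H^+$ be its pseudoinverse and $\|\theta\|_H^2=\theta^\top H\theta$.

**Prediction classes.** Fix a feature map $\phi:\mathcal X\to\mathbb R^d$, an offset $o:\mathcal X\to\mathbb R$ and a compact convex set $\Theta$. Let
$$u_\theta=o+\langle\theta,\phi\rangle,\qquad f_\theta=g(u_\theta),\qquad \mathcal F=\{f_\theta:\theta\in\Theta\}.$$
We assume that every $f_\theta$ takes values in $[0,1]$, and that the link satisfies
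$$(s-t)/\kappa\le g(s)-g(t)\le s-t\qquad\text{for all }s\ge t.$$
Linear classes have $\kappa=1$. Logistic classes with logits in $[-B,B]$ have $\kappa=O(e^B)$, after extending the link linearly outside that interval. The notation $\lesssim$ hides constants depending only on $\kappa$. We fix an $L_1$-optimal parameter $\theta_\star$ and write $f_\star$ and $u_\star$ accordingly.

**Efficient learning.** We assume that convex programs over $\Theta$ can be solved in polynomial time, as they can for a polytope or a ball. Accuracy $1/\mathrm{poly}(n)$ suffices, and we suppress it. Our learner is proper. The lower bound allows any output that can be evaluated in polynomial time.

## 3 Limitations of standard regression objectives

Li, Han and Jun (2026) show that squared loss can have error of order $\sqrt\epsilon$ on noiseless data, and that absolute loss can fail under realizability. The Huber loss interpolates between them. Its derivative is the residual clipped to $[-t,t]$.

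**Proposition 1 (Tuning the Huber loss does not help).** *For all $\epsilon_0,\sigma_0\in(0,1/2]$ and $t>0$, there are a one-dimensional linear class and a distribution with $\epsilon\le\epsilon_0$ and $\sigma\le\sigma_0$ on which every population Huber minimizer has $L_1$ error $\gtrsim\min\{\sigma_0,\sqrt{\epsilon_0}\}$.*

The proof is in Appendix B. A large threshold lets a rare misspecified input pull the fit. A small threshold turns skewed noise at a rare input into a bias with the same effect.

## 4 Weighted betting and noise-adaptive approximation

### 4.1 Weighted-betting regression

The basic procedure takes a radius $b$ and a residual scale $\tau$. It uses five independent blocks of $m$ samples, with empirical averages $P_1,\dots,P_5$. Put $\alpha=d\log(em)/m$ and $L=\log(100d)$.

**Step 1: localize.** Let $\Sigma=P_1\phi\phi^\top$ and $H=(P_1+P_2)\phi\phi^\top$. Let $\theta_1$ minimize the convex loss $(P_1+P_2)[G(u_\theta)-Yu_\theta]$ over $\Theta$, where $G'=g$. For linear classes this is least squares. Set
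$$\mathcal K=\{\theta\in\Theta:\|\theta-\theta_1\|_H^2\le b\},\qquad \mathcal X_0=\{x:\phi(x)\phi(x)^\top\preceq (m/L)\Sigma\},$$
and let $z(x)=(H^+)^{1/2}\phi(x)\mathbf 1_{\mathcal X_0}(x)$.

**Step 2: measure large residuals.** Let $\theta_0$ minimize $P_3\rho_\theta$ over $\Theta$, where
$$\rho_\theta(x,y)=\big(|g^{-1}(y)-u_\theta(x)|-\kappa\tau\big)_+ .$$
Write $f_0=f_{\theta_0}$ and $\rho=\rho_{\theta_0}$.

**Step 3: learn a weight.** Pass once through the fourth block. At its $t$-th sample, set
$$A_t=\frac{\exp(\sum_{s<t}M_s)}{\operatorname{tr}\exp(\sum_{s<t}M_s)},\qquad w_t=1+\frac{\|z\|^2}{d}+z^\top A_tz,\qquad M_t=\frac{\rho\, zz^\top}{\kappa d\,w_t}(X_t,Y_t).$$
Let $w=\frac1m\sum_tw_t$, which is a function of $x$ alone.

**Step 4: bet.** Let $W_\theta=w+|f_\theta-f_0|/\tau$. Return any $\hat\theta\in\mathcal K$ such that
$$\max_{\theta\in\mathcal K}\ P_5\left[(Y-f_{\hat\theta})\,\frac{u_\theta-u_{\hat\theta}}{W_{\hat\theta}}\,\mathbf 1_{\mathcal X_0}\right]\le\alpha. \tag{1}$$

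As in SBR, no challenger can profit from the residuals of the output. Here the stake is linear in the challenger, so the best challenger solves a convex program. Condition (1) is also the stationarity condition of a smooth objective, and Appendix C.4 finds a solution in polynomial time.

**Removing the parameters.** *Weighted-betting regression* (WBR) divides half of the sample into $\lceil\log(2/\delta)\rceil$ groups of five blocks. On each group it runs the basic procedure for all powers of two $b,\tau\in[1/m,2]$. It also runs Step 2 alone with $\tau=0$. It then applies SBR to this short list of candidates, using the other half of the sample.

### 4.2 Population geometry of weighted bets

Write $P^\circ h=P[h\mathbf 1_{\mathcal X_0}]$.

**Lemma 2 (From weighted bets to $L_1$ error).** *Let $f=f_\theta$ and $\psi=u_\star-u_\theta$. Suppose that functions $W\ge1$ and $q\ge0$ of $x$, and a number $t\ge 0$, satisfy $|\eta-f|/W\le t+q$ on $\mathcal X_0$. Then*
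$$\epsilon_1(f)\le3\epsilon+P(X\notin\mathcal X_0)+\sqrt{2P^\circ W}\left(P^\circ\frac{(\eta-f)\psi}{W}+2\kappa t\epsilon+\sqrt{3\epsilon\,P^\circ[q\psi^2]}\right)^{1/2}.$$

*Proof.* Put $\Delta=f_\star-f$ and $r=\eta-f_\star$, so that $\eta-f=\Delta+r$. The functions $\psi$ and $\Delta$ have the same sign, and $|\Delta|\le|\psi|\le\kappa|\Delta|$. Split $\mathcal X_0$ into $E=\{|r|\le|\Delta|/2\}$ and its complement $E'$.

On $E$ we have $(\eta-f)\psi\ge\Delta^2/2$. On $E'$ we have $|\Delta|\le2|r|$ and $|\eta-f|\le3|r|$, so
$$|\eta-f|/W\le t+\min\{3|r|,q\}\le t+\sqrt{3|r|q}.$$
By Cauchy–Schwarz,
$$\frac12P\Big[\frac{\Delta^2}{W}\mathbf 1_E\Big]\le P^\circ\frac{(\eta-f)\psi}{W}+2\kappa t\epsilon+\sqrt{3\epsilon\,P^\circ[q\psi^2]}.$$
Finally, $P[|\Delta|\mathbf 1_E]^2\le P^\circ W\cdot P[\Delta^2\mathbf 1_E/W]$ and $P[|\Delta|\mathbf 1_{E'}]\le2\epsilon$. Combine these with $|\Delta|\le1$ and $\epsilon_1(f)\le\epsilon+P|\Delta|$. ∎

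The lemma explains the cube root. Residuals below $\tau$ contribute $\tau\epsilon$ to the parenthesis. Residuals above $\tau$ have total mass about $\mu=\sigma^2/\tau+\epsilon$. Step 1 keeps $P^\circ\psi^2$ of order $\epsilon$, and Step 3 then keeps $P^\circ[q\psi^2]$ of order $\mu\epsilon$. The squared error is thus about $\epsilon(\tau+\sqrt\mu)$, which is smallest at $\tau\asymp\sigma^{2/3}+\sqrt\epsilon$.

### 4.3 Main guarantee

**Theorem 3 (Noise-adaptive approximation in polynomial time).** *WBR runs in polynomial time and returns $\hat f\in\mathcal F$. For every distribution $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\epsilon_1(\hat f)\lesssim\epsilon+\min\{\sigma,\ \sigma^{1/3}\epsilon^{1/2}\}+\sqrt{\frac{d\log(en)\log(2/\delta)}{n}}.$$

The proof is in Appendix C. The weight $w$ has order $d^2$ parameters, so uniform convergence over all weights would need a quadratic sample size. Step 3 avoids this because each $w_t$ is evaluated on a sample that it has not seen.

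### 4.4 Consequences of the main guarantee

**Low noise.** If $\sigma\lesssim\epsilon$, WBR has a constant approximation factor.

**Comparable sources of squared error.** If $\sigma^2\asymp\epsilon$, then squared, absolute and Huber losses all have worst-case approximation term at least of order $\epsilon^{1/2}$. WBR attains $\epsilon^{2/3}$.

**Nearly realizable problems.** As $\epsilon\to0$ with $\sigma$ fixed, the approximation term of WBR vanishes. It is smaller than that of least squares by the factor $\sigma^{1/3}$.

## 5 Optimality among efficient learners

We use three standard notions of computational hardness.

**Statistical queries.** Given a function $h(x,y)\in[0,1]$ with mean $p$, a $\mathrm{VSTAT}(n)$ oracle may return any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ (Feldman et al., 2017).

**Low-degree statistics.** A statistic has *samplewise degree* at most $D$ if it is a sum of functions that each depend on at most $D$ samples (Brennan et al., 2021).

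**Planted constraints.** A $k$-clause is a tuple $((i_l,s_l))_{l\le k}$ of distinct indices in $[d]$ and signs. Fix a law $Q$ on $\{\pm1\}^k$ and a secret $v\in\{\pm1\}^d$. A planted clause has uniform indices and signs $s_l=\zeta_lv_{i_l}$, where $\zeta\sim Q$ is independent of the indices.

> **Planted-CSP hypothesis.** Fix $k$, $\gamma>0$, and a law $Q$ of full support whose three-coordinate marginals are uniform. For uniform $v$, no polynomial-time algorithm distinguishes $d^{2-\gamma}$ planted clauses from uniform clauses with constant advantage.

This is an unproved average-case assumption. Feldman, Perkins and Vempala (2018) establish the corresponding lower bound for statistical algorithms. Full support excludes noiseless parity constraints, which Gaussian elimination solves.

**Theorem 4 (Matching computational lower bound).** *There are universal constants $c,C_0>0$ with the following property. Fix $\gamma\in(0,1)$ and $\epsilon_0,\sigma_0>0$ with $C_0\epsilon_0\le\sigma_0\le1$. For all large $d$ there are a $[0,1]$-valued linear class, a null distribution $P_\varnothing$, and distributions $P_v$ for $v\in\{\pm1\}^d$, each with $\epsilon\le\epsilon_0$ and $\sigma\le\sigma_0$. Call a predictor accurate if*
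$$\epsilon_1(\hat f)\le c\,\min\Big\{\frac{\sigma_0}{\log(\sigma_0/\epsilon_0)},\ \sigma_0^{1/3}\epsilon_0^{1/2}\Big\}.$$
*Let $n=\lfloor d^{2-\gamma}\rfloor$ and $D=\lceil d^{\gamma/4}\rceil$, and draw $v$ uniformly. As $d\to\infty$:*

*(a) There is a $\mathrm{VSTAT}(n)$ oracle against which every learner making at most $e^{D/2}$ queries is accurate with probability $o(1)$.*

*(b) A learner that is accurate with probability $2/3$ from $n$ samples yields, with polynomial overhead, a test of $P_v$ against $P_\varnothing$ with advantage $2/3-o(1)$ from $2n$ samples. In contrast, every statistic $T$ of $2n$ samples with samplewise degree at most $D$ satisfies*
$$|\mathbb E_v\mathbb E_{P_v}T-\mathbb E_{P_\varnothing}T|\le o(1)\sqrt{\operatorname{Var}_{P_\varnothing}T}.$$

*(c) Under the planted-CSP hypothesis, no polynomial-time learner is accurate with probability $2/3$ from $n$ samples.*

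The proof is in Appendix D. On these instances the estimation terms of SBR and WBR both tend to zero, so the gap lies entirely in the approximation term.

Two consequences hold in the sense of Theorem 4. First, an efficient learner with subquadratic sample size can have a constant approximation factor only when $\sigma=O(\epsilon)$. Second, at $\sigma_0=1$ the lower bound is $\Omega(\sqrt{\epsilon_0})$. Thus the square-root loss that Li, Han and Jun find for squared, log and betting losses is shared by all such learners. This also holds for binary labels, since replacing $Y$ by a $\mathrm{Bernoulli}(Y)$ draw preserves $\eta$.

## 6 Conclusion

With unlimited computation, label noise affects only the estimation term of the $L_1$ oracle inequality. For efficient linear regression with nearly linear sample size, it also determines the approximation term, through $\mathcal R(\epsilon,\sigma)$.

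Three questions remain open. Our bounds differ by a logarithm when $\epsilon\ll\sigma\le\epsilon^{3/4}$. The estimation term of WBR, unlike that of SBR, does not shrink with $\sigma$. Finally, Theorem 4 does not cover learners with $d^2$ or more samples.

## References

- D. Adil, J. Błasiok, H. Chen, D. N. Sridharan (2026). On efficient robust regression with subquadratic samples. arXiv:2605.18042.
- S. Arora, S. Kale (2007). A combinatorial, primal-dual approach to semidefinite programs. STOC.
- A. Bakshi, A. Prasad (2021). Robust linear regression: optimal rates in polynomial time. STOC.
- Y. Baraud, G. Maillard (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Preprint.
- M. Brennan, G. Bresler, S. Hopkins, J. Li, T. Schramm (2021). Statistical query algorithms and low-degree tests are almost equivalent. COLT.
- S. Compton, T. Schramm (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.
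- A. Daniely, N. Linial, S. Shalev-Shwartz (2013). More data speeds up training time in learning halfspaces over sparse vectors. NeurIPS.
- I. Diakonikolas, C. Gao, D. Kane, A. Pensia, D. Xie (2026). Robust regression with adaptive contamination in response. arXiv:2604.04228.
- I. Diakonikolas, D. Kane, A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.
- Y. Dong, S. Hopkins, J. Li (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS.
- V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, Y. Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. J. ACM.
- V. Feldman, W. Perkins, S. Vempala (2018). On the complexity of random satisfiability problems with planted solutions. SIAM J. Comput.
- A. Klivans, P. Kothari, R. Meka (2018). Efficient algorithms for outlier-robust regression. COLT.
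- S. Lacoste-Julien (2016). Convergence rate of Frank–Wolfe for non-convex objectives. Preprint.
- Y. Li, H. Han, K.-S. Jun (2026). Sign betting for misspecified regression. arXiv:2610.20903.
- Y. Li, K.-S. Jun (2025). Second-order bounds for [0,1]-valued regression via betting loss. arXiv:2507.12584.
- S. Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
- J. Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.

## Appendix A Related work

**Closest prior work: sign betting.** Baraud and Maillard (2025) introduced the sign-based estimator for fixed designs. Li, Han and Jun (2026) proved its random-design guarantees and the optimality of the factor 3. Li and Jun (2025) obtained variance-adaptive bounds under realizability and noted the computational difficulty of their loss. We use two results of Li, Han and Jun: their finite-class guarantee and their uniform Bernstein inequality.

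**Efficient robust regression.** Klivans et al. (2018) and Bakshi and Prasad (2021) handle outliers under hypercontractivity assumptions on the covariates. Inequality (5) below resembles the negatively correlated moments condition of Bakshi and Prasad. They assume their condition, whereas we enforce ours by reweighting. Computational barriers are also known for contaminated responses with Gaussian covariates (Diakonikolas et al., 2026), for outliers at subquadratic sample sizes (Adil et al., 2026), and for symmetric heteroskedastic noise (Compton and Schramm, 2026). These works do not treat $L_1$ misspecification under arbitrary covariates.

**Algorithmic ingredients.** Covariate-only weights are classical in Mallows-type robust estimators, and Step 2 uses Vapnik's insensitive loss. Step 3 is matrix multiplicative weights (Arora and Kale, 2007), which Dong et al. (2019) used to score outliers. We turn the score into a weight on fresh covariates, which keeps the estimating equation unbiased under skewed noise.

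**Lower-bound ingredients.** Daniely et al. (2013) derived sample–time trade-offs for improper learning over sparse vectors from random constraint problems. Hiding a direction by matching moments is the method of Diakonikolas et al. (2017). The new ingredient is the multiscale law of Appendix D.1, which keeps the variance small. Low-degree bounds are evidence of hardness and do not imply it in general (Mao, 2026), so we state the three parts of Theorem 4 separately.

## Appendix B Proof of Proposition 1

Put $Z=Y-1/2$ and $s=\sigma_0/16$, and let $\operatorname{clip}$ denote clipping to $[-t,t]$. Let $N_\lambda$ be the law with mass $7/8$ at $\lambda$ and mass $1/8$ at $-7\lambda$. It has mean zero and variance $7\lambda^2$.

If $t\le s$, take one input, the class of constants, and $Z\sim N_s$. Then $\mathbb E\operatorname{clip}(Z-s/2)\ge7t/16-t/8>0$. By convexity, every minimizer exceeds $\eta$ by at least $s/2$.

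Otherwise take two inputs $x_1,x_2$, with $P(X=x_2)=p\le1/2$ and $Z=0$ at $x_1$. For $|\theta|\le1/2$, let $f_\theta(x_1)=1/2+\theta\sqrt p$ and $f_\theta(x_2)=1/2+\theta$. At $\theta\ge0$, the negative derivative of the risk is at least
$$p\big(\mathbb E[\operatorname{clip}(Z-\theta)\mid x_2]-\theta\big).$$
If this is positive, then every minimizer exceeds $\theta$ and has error at least $\theta\sqrt p/2$. It is positive for the following choices.

- If $s<t\le1/32$, take $Z\sim N_t$ at $x_2$, $p=s^2/(2t^2)$ and $\theta=t/3$. Then $\epsilon=0$, $\sigma\le\sigma_0$, and the error is $\gtrsim\sigma_0$.
- If $t>1/32$, take $Z=1/32$ at $x_2$, $p=\epsilon_0$ and $\theta=1/100$. Then $\sigma=0$, $\epsilon\le\epsilon_0$, and the error is $\gtrsim\sqrt{\epsilon_0}$. ∎

## Appendix C Proof of Theorem 3

We may assume that $\epsilon+\alpha$ is below a small constant, since otherwise the bound is trivial. In particular $m\ge d$, and so $dL/m\lesssim\alpha$.

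### C.1 Concentration tools

The uniform Bernstein inequality of Li, Han and Jun (2026) states the following. Suppose that a class of $[-1,1]$-valued functions has $L_2(Q)$ covering numbers at most $(A/u)^\nu$ at every scale $u\in(0,1]$ and for every $Q$, where $A\ge e$ and $\nu\ge1$. Then, with probability at least $1-\zeta$, every function $h$ in the class satisfies
$$|(P_m-P)h|\le33\big(\sqrt{\beta Ph^2}+\beta\big),\qquad \beta=\frac{\nu\log(Am)+\log(2/\zeta)}m,$$
where $P_m$ is the average over $m$ samples.

The class $\mathcal F$ has pseudo-dimension at most $d+1$, and hence covering numbers $(C/u)^{Cd}$. Consider functions $h_\theta=\Xi(x,y,f_\theta(x))$, where $|\Xi|\lesssim1$ and $\Xi$ is $O(m)$-Lipschitz in its last argument. On any one block $j$, with probability $0.99$,
$$|(P_j-P)h_\theta|\lesssim\sqrt{\alpha Ph_\theta^2}+\alpha\qquad\text{for all }\theta. \tag{2}$$
If $h_\theta\ge0$, this implies $P_jh_\theta+\alpha\asymp Ph_\theta+\alpha$.

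**Lemma 5.** *Let $M_1,\dots,M_m$ be an adapted sequence of $d\times d$ matrices with $0\preceq M_t\preceq I$.*

*(i) With probability $0.99$, $\sum_t\mathbb E_{t-1}M_t\preceq2\sum_tM_t+2LI$.*

*(ii) With $A_t$ defined as in Step 3, $\lambda_{\max}(\sum_tM_t)\le2\sum_t\operatorname{tr}(A_tM_t)+\log d$.*

*Proof.* Both parts are standard. For fixed symmetric $S$ and random symmetric $B$, Lieb's theorem gives $\mathbb E\operatorname{tr}e^{S+B}\le\operatorname{tr}\exp(S+\log\mathbb Ee^B)$ (Tropp, 2012). Since $e^{-M_t}\preceq I-M_t/2$, we have $\log\mathbb E_{t-1}e^{-M_t}\preceq-\mathbb E_{t-1}M_t/2$. Hence
$$\operatorname{tr}\exp\sum_{s\le t}\big(\tfrac12\mathbb E_{s-1}M_s-M_s\big)$$
is a supermartingale starting at $d$. Markov's inequality gives (i).

For (ii), use the Golden–Thompson inequality and $e^{M_t}\preceq I+2M_t$. They show that step $t$ multiplies $\operatorname{tr}\exp(\sum_sM_s)$ by at most $1+2\operatorname{tr}(A_tM_t)$. ∎

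### C.2 Analysis of the basic procedure

Let $C_1$ be a large constant depending on $\kappa$. Take the smallest grid values with
$$b\ge C_1(\epsilon+\alpha),\qquad\tau\ge\sigma^{2/3}+\sqrt b.$$
Then $\epsilon$, $\alpha$, $b$ and $\sigma^2/\tau$ are all at most $\tau^2$. The argument uses seven events. Each has probability at least $0.99$, conditionally on the earlier blocks where relevant.

**Step 1.** Put $\tilde P=P_1+P_2$ and $\psi_1=u_\star-u_{\theta_1}$, so that $|\psi_1|\le\kappa$. First-order optimality gives $\tilde P[(Y-f_{\theta_1})\psi_1]\le0$. Therefore
$$\kappa^{-1}\|\theta_\star-\theta_1\|_H^2\le\tilde P[(f_\star-f_{\theta_1})\psi_1]\le\kappa\tilde P|f_\star-\eta|+\|\tilde P\xi\phi\|_{H^+}\|\theta_\star-\theta_1\|_H .$$
Conditioning on the covariates shows that $\mathbb E\|\tilde P\xi\phi\|_{H^+}^2\le d/m$. Thus $\mathbb E\|\theta_\star-\theta_1\|_H^2\lesssim\epsilon+d/m$. By Markov's inequality, $\theta_\star\in\mathcal K$ with probability $0.99$.

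For a fresh $X$, let $\ell=\phi^\top(m\Sigma+\phi\phi^\top)^+\phi$ be its leverage among $m+1$ exchangeable points. Leverages sum to at most $d$, so $\mathbb E\ell\le d/(m+1)$. Also $\phi\phi^\top\preceq\ell(m\Sigma+\phi\phi^\top)$, so $\ell\le1/(L+1)$ implies $X\in\mathcal X_0$. Applying Markov's inequality twice gives, with probability $0.99$,
$$P(X\notin\mathcal X_0)\lesssim\alpha. \tag{3}$$

Next apply Lemma 5(i) on the second block to the matrices $(L/m)(\Sigma^+)^{1/2}\phi\phi^\top(\Sigma^+)^{1/2}\mathbf 1_{\mathcal X_0}$. On $\mathcal X_0$ the vector $\phi$ lies in the range of $\Sigma$. Conjugating by $\Sigma^{1/2}$ therefore gives $P^\circ\phi\phi^\top\preceq2H$. Consequently,
$$Pzz^\top\preceq2I\qquad\text{and}\qquad Pw\le5. \tag{4}$$

**Step 2.** The link condition gives
$$|Y-f_\theta|\le\kappa\tau+\rho_\theta,\qquad\rho_\theta\le\kappa(|Y-f_\theta|-\tau)_+\le\kappa.$$
Since $(|\xi|-\tau)_+\le\xi^2/(4\tau)$, we have $P\rho_{\theta_\star}\lesssim\epsilon+\sigma^2/\tau\lesssim\tau^2$. By (2) and the optimality of $\theta_0$, it follows that $P\rho\lesssim\tau^2$.

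**Step 3.** The bounds $\rho\le\kappa$ and $w_t\ge\|z\|^2/d$ give $M_t\preceq I$. The bound $w_t\ge z^\top A_tz$ gives $\operatorname{tr}(A_tM_t)\le\rho(X_t,Y_t)/(\kappa d)$. By convexity, $1/w\le\frac1m\sum_t1/w_t$. Both parts of Lemma 5, together with Markov's inequality for $P_4\rho$, now yield
$$P\Big[\frac{\rho\,zz^\top}{w}\Big]\preceq\frac{\kappa d}m\sum_t\mathbb E_{t-1}M_t\preceq\Big(4P_4\rho+\frac{4\kappa dL}m\Big)I\preceq C\tau^2I. \tag{5}$$

**Step 4.** Write $f=f_{\hat\theta}$, $W=W_{\hat\theta}$ and $\psi=u_\star-u_{\hat\theta}$. On $\mathcal X_0$ we have $\psi=\langle H^{1/2}(\theta_\star-\hat\theta),z\rangle$. Both parameters lie in $\mathcal K$, so $\|\theta_\star-\hat\theta\|_H^2\le4b$. By (4) and (5),
$$P^\circ\psi^2\le8b,\qquad P^\circ[\rho\psi^2/w]\lesssim\tau^2b. \tag{6}$$
The definition of $W$ gives
$$\frac{|Y-f|}W\le\frac{|Y-f_0|+|f_0-f|}W\le(\kappa+1)\tau+\frac\rho w. \tag{7}$$

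Consider the payoffs $h_\theta=\mathbf 1_{\mathcal X_0}(Y-f_\theta)(u_\star-u_\theta)/W_\theta$. They are bounded by $\kappa$ and are $O(1+1/\tau)$-Lipschitz in $f_\theta$, so (2) applies on the fifth block. By (6), (7) and $\rho/w\le\kappa$, we have $Ph_{\hat\theta}^2\lesssim\tau^2b$. Taking $\theta=\theta_\star$ in (1) gives $P_5h_{\hat\theta}\le\alpha$. Since $W$ and $\psi$ are functions of $x$ alone,
$$P^\circ\frac{(\eta-f)\psi}W=Ph_{\hat\theta}\lesssim\tau\sqrt{b\alpha}+\alpha\lesssim\tau b+\alpha .$$
Moreover,
$$P^\circ|f-f_0|\le P^\circ|\psi|+\epsilon+P|Y-f_0|\lesssim\tau,$$
so $P^\circ W\lesssim1$.

Taking conditional expectations in (7) verifies the hypothesis of Lemma 2, with $t=(\kappa+1)\tau$ and $q=\mathbb E[\rho\mid X]/w$. Together with (3) and (6), the lemma gives, with probability at least $0.93$,
$$\epsilon_1(f)\lesssim\epsilon+\alpha+\sqrt{\tau b+\alpha}\lesssim\sigma^{1/3}\epsilon^{1/2}+\epsilon^{3/4}+\sqrt\alpha. \tag{8}$$

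### C.3 Selecting a candidate

Let $f_{\rm abs}$ be the output of Step 2 with $\tau=0$. By (2), with probability $0.99$,
$$\epsilon_1(f_{\rm abs})\le P|Y-f_{\rm abs}|\lesssim P|Y-f_\star|+\alpha\le\epsilon+\sigma+\alpha .$$
If $\sigma\le\epsilon^{3/4}$, this is $O(\mathcal R+\alpha)$. Otherwise $\epsilon^{3/4}\le\sigma^{1/3}\epsilon^{1/2}\le\sigma$, and (8) is $O(\mathcal R+\sqrt\alpha)$.

Each group thus produces a candidate with error $O(\mathcal R+\sqrt\alpha)$ with probability at least $0.9$. The groups are independent, so some group does so with probability at least $1-\delta/2$.

For a class of $M$ predictors, with probability $1-\delta$, SBR has error at most three times the best error plus $O(\sqrt{\log(2M^2/\delta)/n})$ (Li, Han and Jun, 2026, Section 5). We apply this with confidence $\delta/2$ and $M\lesssim\log^2(en)\log(2/\delta)$. Since $m\asymp n/\log(2/\delta)$, the stated bound follows.

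### C.4 Running time

Steps 1–3 use convex programs and matrix operations. The final selection takes $O(nM^2)$ evaluations.

For Step 4, let $\Lambda_i$ be an antiderivative of
$$u\mapsto\mathbf 1_{\mathcal X_0}(X_i)\,\frac{Y_i-g(u)}{w(X_i)+|g(u)-f_0(X_i)|/\tau},$$
and put $\Phi(\theta)=\frac1m\sum_i\Lambda_i(u_\theta(X_i))$, summing over the fifth block. The left side of (1) equals $\max_{\theta\in\mathcal K}\langle\nabla\Phi(\hat\theta),\theta-\hat\theta\rangle$. Where $g(u)\in[0,1]$, each $\Lambda_i'$ is bounded by 1 and is $(1+1/\tau)$-Lipschitz. Also $|u_\theta-u_{\theta'}|\le\kappa$ on $\Theta$.

We use the Frank–Wolfe method, as in Lacoste-Julien (2016), starting from $\theta_1$. While (1) fails, move the fraction $\lambda=\alpha/(\kappa^2(1+1/\tau))$ of the way to the best challenger. This increases $\Phi$ by at least $\lambda\alpha/2$. Since $\Phi$ varies by at most $\kappa$ on $\mathcal K$, the method stops after $O(m^3)$ convex programs. ∎

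## Appendix D Proof of Theorem 4

### D.1 A one-dimensional law

We first construct a pair $(U,Z)$ in which $U$ nearly equals the conditional mean of $Z$, although the first three moments of $U$ do not depend on $Z$.

**Lemma 6.** *Let $k$ be a multiple of 4 and let $J\ge16$ be an integer. Put $a=2^J/k$ and $\tau=4^J/k$, and suppose $\tau\le1/80$. There is a finitely supported law of $(U,Z)$ on $[-\frac12,\frac12]^2$, with $Z$ symmetric, such that:*

1. *Given any value of $Z$, the variable $U$ has support $\frac1k\mathbb Z\cap[-\frac12,\frac12]$, and its first three moments are $0$, $\frac1{4k}$, $0$.*
2. *$\mathbb E\,|\mathbb E[Z\mid U]-U|\le11/k$.*
3. *$\mathbb E\,|\mathbb E[Z\mid U]|\ge2^{-12}a$.*
4. *$\mathbb EZ^2\le J^2a^2+360\tau^3$.*

*Proof.* **Step 1: a chain of scales.** Let $u_j=2^ja$ for $0\le j\le J$. For $1\le j\le J$, let
$$\lambda_j=\min\{J,(J+1-j)^2\},\qquad z_j=\lambda_ju_j.$$
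Then $u_J=\tau$, $z_j\le3\tau$ and $\sum_j1/\lambda_j<3$. Define $F_1=2^{-11}$ and
$$F_{j+1}-F_j=\frac{F_{j+1}}{2\lambda_{j+1}}+\frac{F_j}{\lambda_j}. \tag{9}$$
This gives $1\le F_{j+1}/F_j\le\exp(1/\lambda_j+1/\lambda_{j+1})$, so $F_J\le e^6F_1\le1/4$.

Put $p_j=F_ja^2/(u_jz_j)=F_j/(\lambda_j4^j)$. Place the following masses, splitting each evenly between the stated point and its negative:

- mass $2p_j$ at $(u_{j-1},z_j)$ and mass $p_j$ at $(u_j,-z_j)$, for $1\le j\le J$;
- mass $F_1-2p_1$ at $(u_0,0)$.

The total mass is at most $F_1+F_J\le1/2$. Since $2p_ju_{j-1}=p_ju_j$, we have $\mathbb E[U\mid Z]=0$.

At $u_0$, the conditional mean of $Z$ is $2p_1z_1/F_1=u_0$. For $1\le j<J$, equation (9) gives
$$\mathbb E[Z\mid U=u_j]=\frac{2p_{j+1}z_{j+1}-p_jz_j}{2p_{j+1}+p_j}=u_j\,\frac{F_{j+1}-F_j}{F_{j+1}/(2\lambda_{j+1})+F_j/\lambda_j}=u_j .$$
Thus $\mathbb E[Z\mid U]=U$ except at $\pm u_J$. That level contributes $p_J(u_J+z_J)\le a^2/u_J=1/k$ to the quantity in item 2. The level $\pm u_0$ contributes $F_1a$ to the quantity in item 3.

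The atoms placed so far contribute $F_J(1+1/\lambda_J)a^2\le a^2$ to $\mathbb EU^2$, because the sum telescopes by (9). They contribute $3\sum_j\lambda_jF_ja^2\le J^2a^2$ to $\mathbb EZ^2$.

**Step 2: dilution.** For each atom $(u,z)$ of mass $p$, add mass $40ku^2p$ at $(0,z)$. The added mass is at most $40ka^2=40\tau\le1/2$. It contributes at most $360\tau^3$ to $\mathbb EZ^2$. Put the remaining mass at $(0,0)$.

By symmetry, $\mathbb E[Z\mid U=0]=0$. We still have $\mathbb E[U\mid Z]=0$, and now also $\mathbb E[U^2\mid Z]\le1/(40k)$.

**Step 3: moment matching.** Fix a value of $Z$. Let $m_2$ and $m_3$ be the second and third conditional moments of $U$, so that $m_2\le1/(40k)$ and $|m_3|\le1/(80k)$. With probability $4/k$, redraw $U$ from the law with masses $\frac1{16}\pm t$ at $\pm\frac12$, masses $q\mp2t$ at $\pm\frac14$, and the rest at 0.

The first three moments of this law are $0$, $\frac1{32}+\frac q8$ and $\frac{3t}{16}$. Choose $q$ and $t$ to satisfy
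$$\frac1{32}+\frac q8=\frac1{16}-\frac{k-4}4m_2,\qquad\frac{3t}{16}=-\frac{k-4}4m_3 .$$
Then $q\in[\frac15,\frac14]$ and $|t|\le\frac1{60}$, so the masses are valid. The mixture has the moments in item 1.

Finally, with probability $1/k$, redraw $U$ as $\frac1{2k}$ times a sum of $k$ uniform signs. This preserves the three moments and gives full support.

Step 3 leaves the law of $Z$ unchanged and alters $U$ with probability at most $5/k$. The quantities in items 2 and 3 equal $\sup_{|h|\le1}\mathbb E[(Z-U)h(U)]$ and $\sup_{|h|\le1}\mathbb E[Zh(U)]$. Each therefore changes by at most $10/k$. Since $J\ge16$, we have $10/k\le2^{-12}a$, and all four items follow. ∎

### D.2 The regression instances

Set $k=4\lceil3/\epsilon_0\rceil$. Let $J$ be the largest integer for which
$$Ja\le\sigma_0/2\qquad\text{and}\qquad\tau\le\sigma_0^{2/3}/80 .$$
For large $C_0$ we have $16\le J\lesssim\log(\sigma_0/\epsilon_0)$. The maximality of $J$ and the identity $a^2=\tau/k$ give
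$$a\gtrsim\min\{\sigma_0/\log(\sigma_0/\epsilon_0),\ \sigma_0^{1/3}\epsilon_0^{1/2}\}.$$
Choose $c$ so that every accurate predictor has error at most $2^{-14}a$.

Let $\mathcal X$ be the set of $k$-clauses, and define
$$\phi(x)=\frac1{2k}\sum_{l\le k}s_le_{i_l},\qquad f_\theta=\frac12+\langle\theta,\phi\rangle,\qquad\Theta=[-1,1]^d .$$
To sample from $P_v$, draw $(U,Z)$ from Lemma 6. Draw $\zeta\in\{\pm1\}^k$ uniformly subject to $\sum_l\zeta_l=2kU$. Draw uniform distinct indices, and set $s_l=\zeta_lv_{i_l}$ and $Y=1/2+Z$. Under $P_\varnothing$, the label has the same law and $X$ is an independent uniform clause.

Under $P_v$ we have $f_v(X)=1/2+U$, and $X$ is independent of $Z$ given $U$. Hence $\eta(X)=1/2+\mathbb E[Z\mid U]$. Items 2 and 4 of Lemma 6 give $\epsilon\le\epsilon_0$ and $\sigma\le\sigma_0$.

Let $Q_z$ be the law of $\zeta$ given $Z=z$. It is exchangeable and has full support. With $S=\sum_l\zeta_l$, the first three elementary symmetric polynomials of $\zeta$ are
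$$S,\qquad(S^2-k)/2,\qquad(S^3-(3k-2)S)/6.$$
Item 1 says that all three have mean zero. By exchangeability, every three-coordinate marginal of $Q_z$ is uniform.

### D.3 From learning to testing

For a predictor $\hat f$, let $h_{\hat f}=\frac12+Z\operatorname{sign}(\hat f(X)-\frac12)$. Its mean under $P_\varnothing$ is $1/2$. If $\hat f$ is accurate under $P_v$, then item 3 gives
$$P_vh_{\hat f}-\tfrac12\ge\|\eta-\tfrac12\|_1-2\epsilon_1(\hat f)\ge2^{-13}a. \tag{10}$$
This gap does not depend on $d$. Thresholding the average of $h_{\hat f}$ over $n$ fresh samples therefore gives the test in part (b).

For part (c), take $Q=\bigotimes_zQ_z$, where $z$ ranges over the support of $Z$. This law has constant arity, full support and uniform three-coordinate marginals. Given a clause of that arity, draw $Z$ and output the block indexed by $Z$, with label $1/2+Z$. Planted clauses become samples from $P_v$, and uniform clauses become samples from $P_\varnothing$. A polynomial-time accurate learner would thus contradict the hypothesis, since $2n\le d^{2-\gamma/2}$ for large $d$.

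### D.4 Low-degree and statistical query bounds

Let $L_v=dP_v/dP_\varnothing$ and $\hat Q_z(I)=\mathbb E_{Q_z}\prod_{l\in I}\zeta_l$. Then
$$L_v-1=\sum_{I\subseteq[k],\,|I|\ge4}\hat Q_Z(I)\prod_{l\in I}s_lv_{i_l}.$$
Let $e_j$ denote the $j$-th elementary symmetric polynomial. Averaging over signs and indices gives
$$\chi(v,v'):=P_\varnothing[(L_v-1)(L_{v'}-1)]=\sum_{|I|\ge4}\mathbb E[\hat Q_Z(I)^2]\,\frac{e_{|I|}(v_1v_1',\dots,v_dv_d')}{\binom d{|I|}}.$$
Bonami's inequality states that a degree-$j$ polynomial $p$ of uniform signs satisfies $\|p\|_D\le(D-1)^{j/2}\|p\|_2$ for $D\ge2$. Also $\|e_j\|_2^2=\binom dj\ge(d/k)^j$ for $j\le k$. For independent uniform $v,v'$ and large $d$, it follows that
$$n\|\chi\|_D\le n\,2^k(kD/d)^2=o(1). \tag{11}$$

**Low-degree statistics.** Project the likelihood ratio of $2n$ samples, averaged over $v$, onto mean-zero statistics of samplewise degree at most $D$. The projection is
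$$\sum_{I\subseteq[2n],\ 1\le|I|\le D}\mathbb E_v\prod_{i\in I}\big(L_v(X_i,Y_i)-1\big).$$
Its terms are orthogonal, so its squared norm is
$$\sum_{j=1}^D\binom{2n}j\mathbb E\chi^j\le e^{2n\|\chi\|_D}-1=o(1).$$
Cauchy–Schwarz completes part (b).

**Statistical queries.** Let the oracle answer a query $h$ with $p_0=P_\varnothing h$ whenever this is legal, and with $p=P_vh$ otherwise. If the null answer is illegal, then
$$\operatorname{Var}_{P_\varnothing}h\le p_0(1-p_0)\le p(1-p)+|p-p_0|\le2n(p-p_0)^2 .$$
Let $V$ be the set of $v$ for which it is illegal, and let $\pi$ be the probability of $V$. If $h$ has zero null variance, then $V$ is empty. Otherwise, Cauchy–Schwarz and Hölder's inequality give
$$\frac{\pi^2}{2n}\le\frac{\big(\mathbb E_v\mathbf 1_V(v)\,|P_\varnothing[(L_v-1)h]|\big)^2}{\operatorname{Var}_{P_\varnothing}h}\le\mathbb E\big[\mathbf 1_V(v)\mathbf 1_V(v')|\chi|\big]\le\pi^{2-2/D}\|\chi\|_D .$$
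By (11), $\pi\le(2n\|\chi\|_D)^{D/2}\le e^{-D}$ for large $d$.

Fix the learner's randomness and run it on the null answers. This determines at most $e^{D/2}$ queries and an output $\hat f$, none of which depends on $v$. Append the query $h_{\hat f}$.

For all but an $o(1)$ fraction of $v$, every null answer on this list is legal. For such $v$, the actual run also returns $\hat f$, and $|P_vh_{\hat f}-1/2|\le n^{-1/2}$. By (10), this output is not accurate once $d$ is large. This proves part (a). ∎
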